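\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,latexsym}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\C}{{\mathbb C}}
\newcommand{\CH}[1]{{\mathbb C}_{\rm H}^{#1}}
\newcommand{\R}{{\mathscr R}}
\newcommand{\T}{{\mathcal T}}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\LARGE An elementary derivation of the extremal ranks and inertias of
$A_1-B_1XB_1^*$ subject to a linear matrix inequality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\noindent{\bf Abstract.} \ {\small
Tian found closed formulas for the largest and smallest rank and partial
inertias of $A_1-B_1XB_1^*$ over the Hermitian solutions of
$B_2XB_2^*\succcurlyeq A_2$. We give a short, self-contained proof by symmetric
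Gaussian elimination. Rows that do not involve $X$ are eliminated one at a time.
What remains is a Hermitian matrix that is free except for an upper bound on one
diagonal block, and diagonal matrices with entries $1,0,-1$ realize all of its
inertias. The proof uses no generalized inverses, no parametrization of the
feasible set and no earlier extremal formula. It also yields every attainable
inertia, and not only the extreme values.

\medskip

\noindent{\em Key Words}: Hermitian matrix; linear matrix inequality; rank;
inertia; congruence; L\"owner partial ordering

\medskip

\noindent{\em Mathematics Subject Classifications}: 15A03; 15A39; 15A45; 15B57}

\section{Introduction}

We use the following notation.
\begin{enumerate}
\item[] $\C^{m\times n}$ is the space of complex $m\times n$ matrices, and
$\CH{m}$ is the set of Hermitian matrices of order $m$; matrices and blocks may
be empty;
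\item[] $A^*$, $r(A)$ and $\R(A)$ are the adjoint, the rank and the column space
of $A$;
\item[] $I_m$ is the identity matrix, and $e_1,e_2,\ldots$ are its columns;
\item[] $i_+(H)$ and $i_-(H)$ count the positive and the negative eigenvalues of
$H\in\CH{m}$, and $\In H=(i_+(H),i_-(H))$;
\item[] $H\succcurlyeq K$ ($H\succ K$) says that $H-K$ is positive semi-definite
(positive definite).
\end{enumerate}

Fix $A_j\in\CH{m_j}$ and $B_j\in\C^{m_j\times n}$, $j=1,2$. For $X\in\CH{n}$ put
\begin{equation}
\phi(X)=A_1-B_1XB_1^*,\qquad \psi(X)=B_2XB_2^*-A_2 .
\end{equation}
The linear matrix inequalities (LMIs) $B_2XB_2^*\succcurlyeq A_2$ and
$B_2XB_2^*\preccurlyeq A_2$ have the solution sets
\begin{equation}
\T_1=\{X\in\CH{n}\mid\psi(X)\succcurlyeq0\},\qquad
\T_2=\{X\in\CH{n}\mid\psi(X)\preccurlyeq0\}.
\end{equation}
We consider two problems.

\begin{problem}\label{P1}
{\rm Find the maxima and minima of $r(\phi(X))$ and $i_\pm(\phi(X))$ over $\T_1$
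and over $\T_2$.}
\end{problem}

\begin{problem}\label{P2}
{\rm Find all values taken by $\In\phi(X)$ on these sets.}
\end{problem}

Tian \cite[Theorems 3.3 and 3.4]{T13} solved Problem \ref{P1} in terms of the
matrices
\begin{equation}\label{blocks}
M_1=\begin{bmatrix}A_1&B_1\\B_1^*&0\end{bmatrix},\qquad
M=\begin{bmatrix}A_1&0&B_1\\0&-A_2&B_2\\B_1^*&B_2^*&0\end{bmatrix},\qquad
N=\begin{bmatrix}A_1&B_1&0\\B_1^*&0&B_2^*\end{bmatrix}.
\end{equation}
That proof is the only earlier one known to us. It first expresses the general
solution of the LMI through Moore--Penrose inverses and two free matrices. It
then optimizes over these matrices in turn, quoting the extremal formulas for
$A-BVC-(BVC)^*$ and for $A-BUU^*B^*$. Finally it removes the Moore--Penrose
inverses by block matrix identities. We need none of these steps. We solve
Problem \ref{P2} by induction on $m_1+m_2$ and read off the answer to Problem
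\ref{P1}.

The related results, and the sources of the devices that we use, are as follows.
\begin{enumerate}
\item[(i)] Extremal ranks and inertias of $A-BXB^*$ are known for unrestricted
Hermitian $X$ \cite{T10,TL}, for semi-definite $X$ \cite{T12}, and under one or
two equality constraints \cite{LT,T13b}.
\item[(ii)] Chu, Hung and Woerdeman \cite{CHW} determined all admissible
inertias of $A-BXB^*-CYC^*$ and $A-BXC^*-CX^*B^*$ without constraints, together
with related block completion problems. Their work is the closest in method:
like them, we transform the data and describe the whole set of inertias.
\item[(iii)] Inertias of Hermitian matrices with prescribed principal
submatrices were studied by Cain and Marques de S\'a \cite{CS} and by Dancis
\cite{D}. Our induction ends in a very easy problem of a similar kind.
\item[(iv)] Elimination with pivots of order one and two goes back to Lagrange's
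reduction of quadratic forms; see Bunch and Parlett \cite{BP}. The normal form
(\ref{normal}) is the elementary, non-unitary counterpart of the generalized
singular value decomposition \cite{PS}.
\end{enumerate}

We take for granted only Sylvester's law of inertia: $i_\pm(H)$ is the largest
dimension of a subspace on which $\pm H$ is positive definite, and is therefore
unchanged by congruence. The next two lemmas are standard consequences, the
second being a case of Haynsworth's inertia formula \cite{H}. We include their
proofs.

\begin{lemma}\label{L1}
Let $H_0$ be a principal submatrix of order $d$ of $H\in\CH{m}$, and let
$G\in\CH{d}$ satisfy $H_0\preccurlyeq G$. Then $i_-(H)\geqslant i_-(G)$ and
$i_+(H)\leqslant m-d+i_+(G)$.
\end{lemma}

\noindent{\bf Proof.} \ Identify $\C^d$ with the coordinate subspace of $\C^m$
belonging to $H_0$. If $G$ is negative definite on a subspace of $\C^d$, so is
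$H$. A subspace of dimension $i_+(H)$ on which $H$ is positive definite meets
$\C^d$ in dimension at least $i_+(H)-(m-d)$, and $G$ is positive definite on the
intersection. \qquad $\Box$

\begin{lemma}\label{L2}
Let
$$
H=\begin{bmatrix}0&I_k&0\\I_k&P&Q\\0&R&K\end{bmatrix},
$$
where $K$ need not be square. Then $r(H)=2k+r(K)$. If $H$ is Hermitian, then
$i_\pm(H)=k+i_\pm(K)$.
\end{lemma}

\noindent{\bf Proof.} \ Use the first block row to remove $R$ and $P/2$, and the
first block column to remove $Q$ and the remaining $P/2$. For Hermitian $H$ this
is a congruence. The result is the direct sum of $K$ and
$\left[\begin{smallmatrix}0&I_k\\I_k&0\end{smallmatrix}\right]$, and the latter
has the eigenvalues $1$ and $-1$, each $k$ times. \qquad $\Box$

\medskip

Section 2 contains the induction. In Section 3 we read off Tian's formulas and
their consequences, and pass from $\T_1$ to $\T_2$ by a change of sign.

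\section{Attainable inertias of $A_1-B_1XB_1^*$ subject to
$B_2XB_2^*\succcurlyeq A_2$}

\begin{theorem}\label{main}
Suppose that $\T_1\neq\emptyset$, and with the matrices in {\rm(\ref{blocks})}
put
\begin{equation}\label{numbers}
\begin{aligned}
\rho&=r[\,A_1,\,B_1\,], &\qquad p_0&=\rho-i_-(M_1),\\
p_1&=i_+(M)-r[\,A_2,\,B_2\,], &\qquad q_0&=\rho-r(N)+i_-(M).
\end{aligned}
\end{equation}
Then $p_1+q_0\leqslant\rho$, and
\begin{equation}\label{region}
\{\,\In\phi(X)\mid X\in\T_1\}=
\{\,(p,q)\in{\mathbb Z}^2\mid p_0\leqslant p\leqslant p_1,\ \ q\geqslant q_0,\ \
p+q\leqslant\rho\,\}.
\end{equation}
\end{theorem}

\noindent{\bf Proof.} \ For nonsingular $T_1$, $T_2$ and $S$, the change of
coordinates
\begin{equation}\label{change}
A_j\to T_jA_jT_j^*,\qquad B_j\to T_jB_jS,\qquad X\to S^{-1}X(S^{-1})^*
\end{equation}
acts on $\phi(X)$, $\psi(X)$, $M_1$ and $M$ by congruences, and it preserves the
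ranks of $[\,A_j,\,B_j\,]$ and $N$. We may therefore apply it at will. We argue
by induction on $m_1+m_2$. Case 1 is proved directly and includes $m_1+m_2=0$.

\medskip

\noindent{\em Case 1: $B_1$ and $B_2$ both have full row rank.} \
Let $d$ be the dimension of the intersection of their row spaces, and put
$a=m_1-d$, $b=m_2-d$ and $s=a+d+b$. Extend a basis of the intersection to a
basis of each row space, and extend the resulting $s$ independent vectors to a
basis of $\C^{1\times n}$. In these coordinates
\begin{equation}\label{normal}
B_1=\begin{bmatrix}I_a&0&0&0\\0&I_d&0&0\end{bmatrix},\qquad
B_2=\begin{bmatrix}0&I_d&0&0\\0&0&I_b&0\end{bmatrix}.
\end{equation}
Let $G$ be the lower right $d\times d$ block of $A_1$ minus the upper left
$d\times d$ block of $A_2$. Changing the basis of the intersection applies an
arbitrary congruence to $G$, so we may assume that $G=\diag(I_g,0,-I_h)$.

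We first evaluate (\ref{numbers}). Clearly $r[\,A_j,\,B_j\,]=m_j$. In $N$ the
second block column clears $A_1$, so $r(N)=m_1+s$. The last $n-m_1$ rows and
columns of $M_1$ and the last $n-s$ rows and columns of $M$ are zero, and we
discard them. Lemma \ref{L2}, with $K$ empty and the two blocks interchanged,
gives $i_-(M_1)=m_1$. In $M$, subtract the $d$ rows passing through the block
$I_d$ of $B_2$ from the $d$ rows passing through the block $I_d$ of $B_1$, and
do the same with the columns. List the last $s$ coordinates first and the $d$
altered coordinates last. This turns $M$ into
$$
\begin{bmatrix}0&I_s&0\\I_s&*&*\\0&*&G\end{bmatrix},
$$
so $\In M=(s+g,\,s+h)$ by Lemma \ref{L2}. Hence
$$
\rho=m_1,\qquad p_0=0,\qquad p_1=a+g,\qquad q_0=h,
$$
and in particular $p_1+q_0\leqslant a+d=\rho$.

By (\ref{normal}), $B_1XB_1^*$ and $B_2XB_2^*$ are principal submatrices of $X$
that overlap exactly in one $d\times d$ block. So $(\phi(X),\psi(X))$ runs
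through all pairs of Hermitian matrices in which the lower right $d\times d$
block of the first and the upper left $d\times d$ block of the second have sum
$G$. Writing $H_0$ for the lower right $d\times d$ block of $H$, we get
\begin{equation}\label{image}
\{\,\phi(X)\mid X\in\T_1\}=\{\,H\in\CH{m_1}\mid H_0\preccurlyeq G\,\};
\end{equation}
for the inclusion $\supseteq$, take $\psi(X)=\diag(G-H_0,0)$. By Lemma \ref{L1},
the inertia $(p,q)$ of any such $H$ satisfies $0\leqslant p\leqslant a+g$,
$q\geqslant h$ and $p+q\leqslant m_1$. Conversely, if integers $p,q$ satisfy
these inequalities, then
$$
H=\diag(I_p,0,-I_q)\preccurlyeq\diag(I_{a+g},0,-I_h)=\diag(I_a,G),
$$
so $H$ belongs to the set (\ref{image}). This proves (\ref{region}).

\medskip

\noindent{\em Case 2: the rows of $B_j$ are dependent, where $j=1$ or $j=2$.} \
Use (\ref{change}) to make the first row of $B_j$ zero. If the $(1,1)$ entry of
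$A_j$ is nonzero, scale it to $\pm1$ and use it to clear the rest of its row and
column. If this entry is zero but its row is not, change the other coordinates
so that the row becomes $e_2^*$. Neither operation disturbs the zero row of
$B_j$. There are thus four possibilities, and we attach a pair $(\alpha,\beta)$
to each:
$$
\begin{array}{c|cccc}
\text{first row of }A_j&0&e_1^*&-e_1^*&e_2^*\\ \hline
(\alpha,\beta)&(0,0)&(1,0)&(0,1)&(1,1)
\end{array}
$$
For every $X$, the matrix $A_j-B_jXB_j^*$ has the same first row and column as
$A_j$. Delete the first row and column of $A_j$ and the first row of $B_j$; in
the fourth possibility delete the second ones as well. We compare the given
problem with this smaller one.

Let $j=1$. The set $\T_1$ does not change. Each of $\phi(X)$, $M_1$, $M$,
$[\,A_1,\,B_1\,]$ and $N$ has the first row and the first column of $A_1$,
padded with zeros, and undergoes the same deletion as $A_1$. So the inertias of
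the first three matrices drop by $(\alpha,\beta)$, and the ranks of the last two
drop by $\alpha+\beta$. Indeed, in the first three possibilities we remove a
direct summand of order one, and the fourth is Lemma \ref{L2} with $k=1$. By
(\ref{numbers}), $p_0$ and $p_1$ drop by $\alpha$, $q_0$ drops by $\beta$, and
$\rho$ drops by $\alpha+\beta$. Thus both sides of (\ref{region}) are translated
by $-(\alpha,\beta)$, and $\rho-p_1-q_0$ is unchanged.

Let $j=2$. Some $\psi(X)$ is positive semi-definite, and such a matrix cannot
have first row $-e_1^*$ or $-e_2^*$. So the first row of $A_2$ is $-\beta e_1^*$
with $\beta\in\{0,1\}$, and the deletion removes a direct summand $[\beta]$ from
every $\psi(X)$ and from $M$. Hence $\T_1$ and $i_-(M)$ do not change, while
$i_+(M)$ and $r[\,A_2,\,B_2\,]$ both drop by $\beta$. The matrix $N$ only loses
a zero column, and $A_1$, $B_1$ are untouched. Thus the four numbers in
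(\ref{numbers}) and both sides of (\ref{region}) are unchanged.

For either value of $j$, the theorem now follows from the induction hypothesis.
\qquad $\Box$

\section{Extremal ranks and inertias of $A_1-B_1XB_1^*$ subject to
$B_2XB_2^*\succcurlyeq(\preccurlyeq)\,A_2$}

The next statement is \cite[Theorem 3.3]{T13}, with two small corrections in (b)
and (l) that are explained after the proof.

\begin{theorem}\label{T31}
The set $\T_1$ is nonempty if and only if
$i_-\!\left[\begin{smallmatrix}A_2&B_2\\B_2^*&0\end{smallmatrix}\right]
=r[\,A_2,\,B_2\,]$. In that case
\begin{align}
\max_{X\in\T_1}r(\phi(X))&=r[\,A_1,\,B_1\,],\label{f1}\\
\min_{X\in\T_1}r(\phi(X))&=2r[\,A_1,\,B_1\,]+i_-(M)-i_-(M_1)-r(N),\label{f2}\\
\max_{X\in\T_1}i_+(\phi(X))&=i_+(M)-r[\,A_2,\,B_2\,],\label{f3}\\
\min_{X\in\T_1}i_+(\phi(X))&=r[\,A_1,\,B_1\,]-i_-(M_1),\label{f4}\\
\max_{X\in\T_1}i_-(\phi(X))&=i_-(M_1),\label{f5}\\
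\min_{X\in\T_1}i_-(\phi(X))&=r[\,A_1,\,B_1\,]-r(N)+i_-(M).\label{f6}
\end{align}
Consequently, with $X$ ranging over $\T_1$, $\rho=r[\,A_1,\,B_1\,]$ and
$s=r[\,B_1^*,\,B_2^*\,]$, we have these criteria.
\begin{enumerate}
\item[{\rm(a)}] Some $\phi(X)$ is nonsingular $\Leftrightarrow$ $\rho=m_1$.
\item[{\rm(b)}] Every $\phi(X)$ is nonsingular $\Leftrightarrow$ $\rho=m_1$ and
$i_-(M)=i_-(M_1)+r(N)-m_1$.
\item[{\rm(c)}] Some $\phi(X)=0$ $\Leftrightarrow$ $\R(A_1)\subseteq\R(B_1)$ and
$i_-(M)=s$.
\item[{\rm(d)}] Some $\phi(X)\succ0$ $\Leftrightarrow$
$i_+(M)=r[\,A_2,\,B_2\,]+m_1$.
\item[{\rm(e)}] Some $\phi(X)\prec0$ $\Leftrightarrow$ $i_-(M_1)=m_1$.
\item[{\rm(f)}] Some $\phi(X)\succcurlyeq0$ $\Leftrightarrow$
$i_-(M)=r(N)-\rho$.
\item[{\rm(g)}] Some $\phi(X)\preccurlyeq0$ $\Leftrightarrow$ $i_-(M_1)=\rho$.
\item[{\rm(h)}] Every $\phi(X)\preccurlyeq0$ $\Leftrightarrow$
$i_+(M)=r[\,A_2,\,B_2\,]$.
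\item[{\rm(i)}] $r(\phi(X))$ is constant $\Leftrightarrow$
$i_-(M)=i_-(M_1)+r(N)-\rho$.
\item[{\rm(j)}] $i_+(\phi(X))$ is constant $\Leftrightarrow$
$i_+(M)+i_-(M_1)=\rho+r[\,A_2,\,B_2\,]$.
\item[{\rm(k)}] $i_-(\phi(X))$ is constant $\Leftrightarrow$ the equality in
{\rm(i)} holds.
\item[{\rm(l)}] If $\R(A_j)\subseteq\R(B_j)$ for $j=1,2$, then the values in
{\rm(\ref{f1})--(\ref{f6})} are, in order,
$$
r(B_1),\qquad i_-(M)-s,\qquad i_+(M)-r(B_2),\qquad 0,\qquad r(B_1),\qquad
i_-(M)-s.
$$
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} \ Let $\T_1\neq\emptyset$. The set (\ref{region}) is then
nonempty, so $p_0\leqslant p_1$. Its points satisfy
$$
p_0+q_0\leqslant p+q\leqslant\rho,\qquad p_0\leqslant p\leqslant p_1,\qquad
q_0\leqslant q\leqslant\rho-p_0 .
$$
Since $p_1+q_0\leqslant\rho$, it contains $(p_0,q_0)$, $(p_1,q_0)$ and
$(p_0,\rho-p_0)$. So all six bounds are attained, and by (\ref{numbers}) they
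are (\ref{f1})--(\ref{f6}). For the first assertion, apply (\ref{f4}) with
$(A_2,B_2)$ in the role of $(A_1,B_1)$ and with the empty constraint:
$\T_1\neq\emptyset$ means that the minimum of $i_+(A_2-B_2XB_2^*)$ over $\CH{n}$
is zero.

Parts (a), (b), (d) and (e) say that (\ref{f1}), both (\ref{f1}) and (\ref{f2}),
(\ref{f3}), and (\ref{f5}), respectively, equal $m_1$. Parts (f), (g) and (h)
say that (\ref{f6}), (\ref{f4}) and (\ref{f3}), respectively, vanish. Parts
(i)--(k) equate a maximum with the corresponding minimum.

Now let $\R(A_1)\subseteq\R(B_1)$, as is necessary for $\phi(X)=0$, and put
$k=r(B_1)$. By (\ref{change}) we may take
$B_1=\left[\begin{smallmatrix}I_k&0\\0&0\end{smallmatrix}\right]$, and then
$A_1$ vanishes outside its upper left $k\times k$ block. Hence $\rho=k$,
$r(N)=k+s$ and, by Lemma \ref{L2}, $i_-(M_1)=k$. Inserting these values in
(\ref{f1})--(\ref{f6}) gives (c) and (l). \qquad $\Box$

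\medskip

In \cite{T13}, part (b) appears without the condition $\rho=m_1$. This condition
cannot be dropped. For $n=m_2=1$, $m_1=2$, $A_1=0$, $B_1=e_1$, $A_2=0$ and
$B_2=1$ we have $i_-(M)=i_-(M_1)=1$ and $r(N)=2$. The second equality in (b)
then holds, although $\phi(x)=\diag(-x,0)$ is always singular. In part (l),
\cite{T13} prints $r[\,B_1,\,B_2\,]$ for $s$; that matrix is defined only when
$m_1=m_2$.

The reverse inequality, treated in \cite[Theorem 3.4]{T13}, needs only a change
of sign.

\begin{theorem}\label{T32}
The set $\T_2$ is nonempty if and only if
$i_+\!\left[\begin{smallmatrix}A_2&B_2\\B_2^*&0\end{smallmatrix}\right]
=r[\,A_2,\,B_2\,]$. In that case
\begin{align}
\max_{X\in\T_2}r(\phi(X))&=r[\,A_1,\,B_1\,],\\
\min_{X\in\T_2}r(\phi(X))&=2r[\,A_1,\,B_1\,]+i_+(M)-i_+(M_1)-r(N),\\
\max_{X\in\T_2}i_+(\phi(X))&=i_+(M_1),\\
\min_{X\in\T_2}i_+(\phi(X))&=r[\,A_1,\,B_1\,]-r(N)+i_+(M),\\
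\max_{X\in\T_2}i_-(\phi(X))&=i_-(M)-r[\,A_2,\,B_2\,],\\
\min_{X\in\T_2}i_-(\phi(X))&=r[\,A_1,\,B_1\,]-i_+(M_1).
\end{align}
Moreover, Theorem {\rm\ref{main}} and parts {\rm(a)--(l)} of Theorem
{\rm\ref{T31}} hold for $\T_2$ once $i_+$ and $i_-$ are interchanged everywhere
{\rm(}also in the definition of $\In${\rm)} and all L\"owner inequalities are
reversed.
\end{theorem}

\noindent{\bf Proof.} \ Replace $A_1$, $A_2$ and $X$ by their negatives. Then
$\phi(X)$ and $\psi(X)$ change sign, and the ranks of $[\,A_j,\,B_j\,]$ and $N$
stay the same. The new $M$ and $M_1$ are congruent to $-M$ and $-M_1$, by a
change of sign in the last block row and column. Now apply Theorems \ref{main}
and \ref{T31}. \qquad $\Box$

\medskip

By Theorem \ref{T31}(g), two LMIs $B_jXB_j^*\succcurlyeq A_j$ that are solvable
separately have a common Hermitian solution. The same statement for any finite
number of them is Conjecture 3.5 of \cite{T13}. It is true, for a reason
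independent of the formulas above. If $X_j$ solves the $j$th LMI, choose a real
$t$ with $tI_n\succcurlyeq X_j$ for all $j$. Then
$B_j(tI_n)B_j^*\succcurlyeq B_jX_jB_j^*\succcurlyeq A_j$ for all $j$.

\end{document}
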